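\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{The deviation curves of VC classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to estimate the VC dimension of a set of classifiers is to
simulate the expected largest gap $\xi(n)$ between error rates on two samples
of size $n$, and to fit a one-parameter formula to the resulting curve. We ask
which curves can actually occur. We describe all of them, for every dimension
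$h$, up to factors that depend on neither $n$ nor $h$. Below the height $h/n$
the curve is subject only to elementary constraints. Above that height it obeys
two further inequalities, and there are no others. One consequence is that
$n\xi(n)^2+h\xi(n)$ can never increase by more than a universal factor. A
simulation at one sample size therefore gives risk bounds at all larger sizes,
and this extrapolation is of optimal order.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A risk bound converts a measure of the complexity of a model into a guarantee
about its predictions. When the complexity cannot be calculated, one may try to
measure it on small simulated problems and use the measurement on a large real
one. Whether this is legitimate depends on how overfitting at one sample size
constrains overfitting at another. This paper determines those constraints for
binary classification.

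Let $\F$ be a class of functions from $\mathcal X$ to $\mathcal Y=\{0,1\}$, and
let $\mu$ be a distribution on $\mathcal Y\times\mathcal X$. Write $R(f)$ for
the probability that $f$ errs and $\widehat R_n(f,W)$ for its error rate on a
sample $W$ of size $n$. The VC dimension of $\F$ is the largest size of a set on
which $\F$ produces every labeling.

\begin{definition}
The \emph{deviation curve} of $\F$ under $\mu$ is
\[
 \xi(n)=\E\sup_{f\in\F}\big(\widehat R_n(f,W)-\widehat R_n(f,W')\big),
 \qquad n=1,2,\ldots,
\]
where $W,W'$ are independent i.i.d.\ samples of size $n$ from $\mu$. Suprema over
$\F$ are assumed measurable.
\end{definition}

Vapnik, Levin and Le Cun~\cite{VLL} proposed to measure the dimension by fitting
an explicit function $\Phi_h(n)$ to simulated values of $\xi(n)$. McDonald,
Shalizi and Schervish~\cite{MSS} derived concentration and risk bounds for this
estimate from the premise that $\xi=\Phi_h$ at the true dimension $h$. Other
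authors have changed the design~\cite{SCL} or the fitted formula~\cite{MC}. The
premise cannot hold for all $n$, since $\Phi_h(n)$ is eventually of order
$\sqrt{h\log(n/h)/n}$, whereas $\xi(n)=O(\sqrt{h/n})$. This leaves a question
which does not seem to have been asked. \emph{Which sequences are the deviation
curves of classes of VC dimension $h$?}

The answer is easiest to state for $a(n)=n\xi(n)$. For $\Lambda\ge0$ and $G>0$ put
\[
 \Psi(\Lambda,G)=G+\frac{\Lambda}{\log(e+\Lambda/G)},\qquad \Psi(\Lambda,0)=0.
\]
This function is continuous, nondecreasing in each argument, and homogeneous of
degree one.

\begin{definition}
\label{def:adm}
Let $h\ge1$ be an integer and $K\ge1$. A nonnegative sequence $a$ is
\emph{$(h,K)$-admissible} if there is a number $w\ge0$ such that, for all $n\le N$,
\begin{gather}
 a(1)\le1,\qquad
 \frac{\min\{1,na(1)\}}{K}\le a(n)\le a(N)\le\frac Nn\,a(n),\label{eq:A}\\
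 w\sqrt n\le K\,(a(n)+h),\label{eq:B}\\
 a(N)\le K\Big\{a(n)+h+\Psi\Big((a(n)+h)\log\frac{eN}{n},\ w\sqrt N\Big)\Big\}.
 \label{eq:C}
\end{gather}
\end{definition}

The number $w$ is essentially determined by the sequence, since all limit points
of $a(n)/\sqrt n$ lie in $[w/K,Kw]$. Our first theorem says that these conditions
are a complete list.

\begin{theorem}
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] There is a universal $K_0$ such that $n\xi(n)$ is $(h,K_0)$-admissible
for every class of VC dimension at most $h$ and every distribution.
\item[(b)] For every $(h,K)$-admissible sequence $a$, there are a class of VC
dimension $h$ and a distribution with fair coin labels such that
\[
 a(n)/C_K\le n\xi(n)\le C_K\,a(n)\qquad\text{for all }n\ge1,
\]
where $C_K$ depends only on $K$. The class can be taken to consist of indicators
of sets with at most $h$ points.
\end{enumerate}
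\end{theorem}

A curve thus has up to three phases. While $a(n)\le h$, only the elementary
conditions \eqref{eq:A} restrict it. In the last phase $a(n)$ is of order
$w\sqrt n$. Between them $a(n)$ can exceed both $h$ and $w\sqrt n$ by an
arbitrarily large factor, but it must then grow logarithmically or more slowly,
and \eqref{eq:C} gives the exact order of the growth allowed.

Our second theorem identifies the quantity that can be carried from one sample
size to all larger ones. We write $\lesssim$ and $\asymp$ for inequality and
equality up to universal factors.

\begin{theorem}
\label{thm:bound}
Let $\xi$ be the deviation curve of a class of VC dimension at most $h$, and put
\[
 d(n)=n\xi(n)^2+h\xi(n).
\]
For all $N\ge n$ we have $d(N)\lesssim d(n)$, and in particular
$\xi(N)\lesssim\sqrt{d(n)/N}$. Conversely, for every such $\xi$ and every $n$,
some class of VC dimension $h$ has a deviation curve $\widetilde\xi$ with
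$\widetilde\xi(k)\asymp\xi(k)$ for all $k\le n$ and
$\widetilde\xi(N)\gtrsim\sqrt{d(n)/N}$ for all large $N$.
\end{theorem}

The closest earlier results concern one sample size at a time. Gin\'e and
Koltchinskii~\cite{GK} give matching bounds for classes that attain their entropy
estimates. Bednorz and Martynek~\cite{BM} characterize the expected supremum of
any empirical process through a decomposition of the class, which may change with
$n$. For a bounded class with $p$ members, empirical and Gaussian expected maxima
are comparable up to an additive term of order $\log p$; see \cite{Tal} and, for
the upper bound, \cite[Lemma C.2]{CCKK}. Together with Haussler's packing
bound~\cite{Hau}, this gives, for $n\ge h$,
\[
 w\sqrt n\lesssim a(n)+h\log(en/h),\qquad a(n)\lesssim w\sqrt n+h\log(en/h).
\]
These estimates do not determine the possible curves. They would let $a$ stay at
$h$ until a large $n_1$ and then rise linearly to $h\log(n_1/h)$, which
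Theorem~\ref{thm:bound} forbids. Inequality \eqref{eq:B} removes the logarithm
from the first estimate. Inequality \eqref{eq:C} replaces the second by a sharper
bound that can be restarted at any sample size.

Section~\ref{sec:estimation} explains how to turn a simulation into a risk bound.
Section~\ref{sec:proofs} contains the proofs of the two theorems, with notation
collected in Table~\ref{tab:notation}. Section~\ref{sec:discussion} discusses
consequences and limitations.

\begin{table}[t]
\centering
\caption{Main notation}
\label{tab:notation}
\begin{tabular}{|cl|}
\hline\hline
Notation & Meaning\\\hline
$\xi(n)$, $a(n)$ & the deviation curve, and $n\xi(n)$\\
$d(n)$ & $n\xi(n)^2+h\xi(n)$\\
$\Psi(\Lambda,G)$ & $G+\Lambda/\log(e+\Lambda/G)$\\
$r(n)$, $w$ & Rademacher and Gaussian expected maxima of a set family $\cS$\\
$\cD(\delta)$ & symmetric differences of members of $\cS$ having mass at most $\delta$\\
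$b(n,\delta)$ & expected largest number of sample points in a member of $\cD(\delta)$\\
$D[x]$ & the first set containing the most entries of the list $x$\\
\hline\hline
\end{tabular}
\end{table}

\section{Estimation}
\label{sec:estimation}

One run of the simulation draws $2n$ feature vectors, labels them by fair coins,
and splits them into $W$ and $W'$. After the labels of $W$ are reversed, a
classifier with the fewest errors on the pooled data maximizes
$\widehat R_n(f,W)-\widehat R_n(f,W')$, computed with the original labels. One
exact fit therefore gives an unbiased observation of $\xi(n)$. Since
$\one\{y\ne f(x)\}=y+(1-2y)f(x)$, the curve for fair coin labels is
\begin{equation}
\label{eq:fair}
 n\xi(n)=\E\sup_{f\in\F}\sum_{i=1}^{2n}\sigma_if(X_i).
\end{equation}
Here and below the $\sigma_i$ are independent uniform signs.

Suppose, as in \cite{MSS}, that the VC dimension is known to be at most $M$. Draw
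the features from the $\mathcal X$-marginal of $\mu$, and let $\widehat\xi$ be the
average of $m$ independent runs at a single design point $n$. For $0<\eta<1$ set
\[
 \xi^+=\max\Big\{0,\ \widehat\xi+\sqrt{\frac{\log(1/\eta)}{mn}}\Big\},\qquad
 \widehat d=n(\xi^+)^2+M\xi^+ .
\]
No curve is fitted, and no real labels are used.

\begin{corollary}
There is a universal $C$ such that, for every $N\ge n$ and a training sample $W$
of size $N$ from $\mu$, with probability at least $1-2\eta$,
\[
 \sup_{f\in\F}|R(f)-\widehat R_N(f,W)|\le
 C\sqrt{\frac{\widehat d}{N}}+\sqrt{\frac{\log(2/\eta)}{2N}}.
\]
\end{corollary}
\begin{proof}
Let $\xi$ be the curve \eqref{eq:fair}. Each of the $2mn$ simulated observations
affects $\widehat\xi$ by at most $1/(mn)$. By the bounded differences inequality,
$\xi(n)\le\xi^+$ with probability at least $1-\eta$. On that event
Theorem~\ref{thm:bound}, with $h=M$, gives $\xi(N)\lesssim(\widehat d/N)^{1/2}$.
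By symmetrization and \eqref{eq:fair}, both $\sup_f(R-\widehat R_N)$ and
$\sup_f(\widehat R_N-R)$ have mean at most $2\xi(N)$. Apply the bounded
differences inequality to each, with failure probability $\eta/2$.
\end{proof}

\section{Proof of results}
\label{sec:proofs}

We first prove the constraints for finite families of sets, then transfer them to
classifiers, and finally construct a class for each admissible sequence. Besides
symmetrization, we use the following standard facts; see~\cite{Ver}.
\begin{enumerate}
\item[(F1)] A family of VC dimension at most $v$, where $v\ge1$, has at most
$(ek/v)^v$ traces on $k\ge v$ points. If $Q_j$ is the empirical measure of $j$
independent draws from any $Q$, its \emph{discrepancy} $\sup_D|Q_j(D)-Q(D)|$ has
mean $\lesssim\sqrt{v/j}$.
\item[(F2)] Applying a $1$-Lipschitz map to each coordinate of the vectors
$t\in T$ does not increase $\E\max_{t\in T}\sum_i\sigma_it_i$. Also, this quantity
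is at most $\sqrt{\pi/2}\,\E\max_{t\in T}\sum_ig_it_i$, where the $g_i$ are
independent standard normal variables.
\item[(F3)] Let $U$ be a centered Gaussian vector with $p$ coordinates. If all
variances are at most $\delta$, then $\E\max U\le\sqrt{2\delta\log p}$. If
$\E(U_s-U_t)^2\ge\delta$ for all $s\ne t$, then
$\E\max U\gtrsim\sqrt{\delta\log p}$.
\item[(F4)] If $U,V$ are centered Gaussian vectors with $p$ coordinates,
$\Delta\ge0$, and $\E(U_s-U_t)^2\le\E(V_s-V_t)^2+\Delta$ for all $s,t$, then
$\E\max U\le\E\max V+\sqrt{\Delta\log p}$.
\end{enumerate}
Fact (F4) is the Sudakov--Fernique inequality, applied after adding independent
$N(0,\Delta/2)$ variables to $V$; compare~\cite{Cha}. We also note that, for
$\Lambda\ge0$ and $s>0$,
\begin{equation}
\label{eq:mgf}
 \log\E e^{\beta Z}\le\Lambda+se^\beta\ \text{ for all }\beta>0
 \qquad\Longrightarrow\qquad \E Z\le3\Psi(\Lambda,s).
\end{equation}
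This is Jensen's inequality with $\beta=\log(e+\Lambda/s)$.

Until the proof of Theorem~\ref{thm:main}, $P$ is a distribution on a finite set
and $\cS$ is a nonempty family of its subsets, of VC dimension at most $h$. With
$X_1,X_2,\ldots$ drawn independently from $P$, put
\[
 r(n)=\E\max_{S\in\cS}\sum_{i=1}^n\sigma_i\one_S(X_i),\qquad
 w=\E\max_{S\in\cS}\sum_{x\in S}g_x\sqrt{P(\{x\})}.
\]
The distance between $S$ and $T$ is $P(S\triangle T)$. It is also the variance of
the corresponding Gaussian increment. A \emph{$\delta$-packing} is a subfamily
whose pairwise distances exceed $\delta$. Every member of $\cS$ is within $\delta$
of a maximal $\delta$-packing. Define
\[
 \cD(\delta)=\{S\triangle T:S,T\in\cS,\ P(S\triangle T)\le\delta\},\qquad
 b(n,\delta)=\E\max_{D\in\cD(\delta)}\sum_{i=1}^n\one_D(X_i).
\]
By (F1), $\cD(\delta)$ has VC dimension less than $10h$, because $(10e)^2<2^{10}$.

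\begin{lemma}
\label{lem:basic}
The sequence $r(n)$ is nondecreasing and $r(n)/n$ is nonincreasing. Moreover,
\[
 r(n)\ge\tfrac14\min\{1,2nr(1)\},\qquad b(n,\delta)\le n\delta+4r(n).
\]
\end{lemma}
\begin{proof}
The first claim is Jensen's inequality. For the second, write a sum of $n+1$ terms
as $1/n$ times the total of its $n+1$ leave-one-out sums.

The set $\bigcup\cS\setminus\bigcap\cS$ has mass $2r(1)$. If the sample meets it,
let $X_i$ be the first point to do so, and choose $S$ to contain $X_i$ exactly
when $\sigma_i=1$, without looking at the other signs. Otherwise choose a fixed
$S$. This gives $r(n)\ge\frac12\{1-(1-2r(1))^n\}$, and hence the third claim.

Finally, $\one_{S\triangle T}=|\one_S-\one_T|$, so symmetrization and (F2) give
\[
 b(n,\delta)\le n\delta+2\E\max_{S,T}\sum_{i=1}^n\sigma_i(\one_S-\one_T)(X_i)
 =n\delta+4r(n).\qedhere
\]
\end{proof}

Coarse packings will be handled by the known finite comparison mentioned in the
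introduction. We include a short proof.

\begin{lemma}
\label{lem:finite}
Let $r_\cN$ and $w_\cN$ be the analogues of $r$ and $w$ for a subfamily $\cN$ with
$p$ members. For every $N$,
\[
 r_\cN(N)\lesssim w_\cN\sqrt N+\log p,\qquad
 w_\cN\sqrt N\lesssim r_\cN(N)+\log p.
\]
\end{lemma}
\begin{proof}
Put $\gamma=\E\max_{S\in\cN}\sum_{i\le N}g_i\one_S(X_i)$. Let $D$ range over the
at most $p^2$ symmetric differences of members of $\cN$, including the empty one,
and let $c(D)=\sum_{i\le N}\one_D(X_i)$. Both $e^{c(D)-2NP(D)}$ and
$e^{NP(D)/2-c(D)}$ have mean at most one. Therefore
\[
 \E\max_D\{c(D)-2NP(D)\}\le2\log p,\qquad \E\max_D\{NP(D)-2c(D)\}\le4\log p.
\]
Applying (F4) conditionally on the sample gives
\[
 \gamma\le w_\cN\sqrt{2N}+\sqrt2\log p,\qquad
 w_\cN\sqrt N\le\sqrt2\gamma+2\log p.
\]
Since $r_\cN(N)\le\sqrt{\pi/2}\,\gamma$, it remains to show that
$\gamma\lesssim r_\cN(N)+\log p$.

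Let $\zeta_i=g_i\one\{|g_i|>t\}$, with a universal $t$ such that
$\E e^{\zeta_i^2/4}\le e^{1/16}$. By (F2), the bounded parts $g_i-\zeta_i$
contribute at most $t\,r_\cN(N)$ to $\gamma$. The choice of $t$ gives
$\E\max_D\sum_i(\zeta_i^2-\frac14)\one_D(X_i)\le8\log p$. Use (F2) to replace the
signs of the $\zeta_i$ by new normal variables, and then apply (F4) conditionally
on the $X_i$ and $|\zeta_i|$. We obtain
\[
 \gamma\le t\,r_\cN(N)+\sqrt{\pi/2}\,\big(\gamma/2+\sqrt8\log p\big).
\]
The coefficient of $\gamma$ on the right is less than one.
\end{proof}

The main step is to control small sets through their behavior at sample size $n$.
We add a few points to a sample of that size and look at the set containing the
most points. The idea of adding part of a set to a random sample and counting
what can be recovered comes from work on sunflowers and selector
processes~\cite{ALWZ,PP}. Here we combine it with (F1).

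Fix $n$ and $\delta>0$, and put
\[
 B=n\delta+r(n)+h,\qquad j=\lceil C_0B\rceil.
\]
By Lemma~\ref{lem:basic} and (F1), we can choose a universal $C_0\ge1$ so that
$b(n,\delta)\le j/64$, and so that $j$ draws from any distribution have expected
discrepancy at most $1/64$ over $\cD(\delta)$. Let $X'$ be an auxiliary sample of
size $n$ from $P$. Let $\mathcal E$ be the event that no member of $\cD(\delta)$
contains more than $j/16$ entries of $X'$. Then $\P(\mathcal E)\ge3/4$.

Given a nonempty ordered subfamily $\cD\subseteq\cD(\delta)$ and a list $x$ of
points, let $D[x]$ be the first member of $\cD$ containing the largest number of
entries of $x$, counted with multiplicity. Permuting $x$ does not change $D[x]$.
Neither does deleting entries outside $D[x]$, since this preserves its count and
increases no other count. Call a list $Y$ a \emph{witness} if $D[X',Y]$ contains
every entry of $Y$ and at most $j$ entries of $X'$.

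\begin{lemma}
\label{lem:witness}
A list $Y$ of $k$ independent draws from $P$, independent of $X'$, is a witness
with probability at most $2^{j+k}k!/n^k$.
\end{lemma}
\begin{proof}
Generate $n+k$ independent points, and then assign a uniformly random $k$ of their
positions to $Y$. The set $D[X',Y]$ does not depend on the assignment. For $Y$ to
be a witness, this set must contain at most $j+k$ of the points, among them all
those assigned to $Y$. The probability is at most
$\binom{j+k}{k}/\binom{n+k}{k}\le2^{j+k}k!/n^k$.
\end{proof}

The first application bounds local packing numbers.

\begin{lemma}
\label{lem:packing}
If all members of a $\delta/2$-packing $\cN$ lie within $\delta$ of some
$S_0\in\cS$, then
\[
 \log|\cN|\lesssim B\log\frac{eB}{n\delta}.
\]
\end{lemma}
\begin{proof}
The sets $S\triangle S_0$, for $S\in\cN$, belong to $\cD(\delta)$ and have pairwise
distances exceeding $\delta/2$. At most one of them has mass at most $\delta/4$.
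Divide the others into six groups, within each of which the masses differ by at
most $\delta/8$. Let $\cD$ be a nonempty group. For distinct $D,D'\in\cD$,
\[
 2P(D\setminus D')=P(D\triangle D')+P(D)-P(D')>3\delta/8,
\]
so $P(D'\mid D)<13/16$.

Draw a list $Y$ of $j$ points from $P(\cdot\mid D)$. With probability at least
$1/2$, the event $\mathcal E$ holds and $Y$ has discrepancy at most $1/16$. In that
case every other member of $\cD$ contains fewer than $15j/16$ entries of $(X',Y)$.
Thus $D[X',Y]=D$ and $Y$ is a witness.

If $Y$ is instead drawn from $P$, it follows that $Y$ is a witness with
$D[X',Y]=D$ with probability at least $P(D)^j/2$. These events are disjoint for
different $D$. Lemma~\ref{lem:witness} gives
$|\cD|(\delta/4)^j/2\le(4j/n)^j$, and hence
$|\cN|\le1+12\{16j/(n\delta)\}^j$.
\end{proof}

The second application bounds the number of points that a small set can capture
from a larger sample. As in sample compression~\cite{LW}, we take a union bound
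over short sublists. Only witnesses need to be counted, and this produces the
ratio $N/n$.

\begin{lemma}
\label{lem:growth}
For every $N\ge n$,
\[
 b(N,\delta)\lesssim B+\Psi\big(B\log(eN/n),\,N\delta\big).
\]
\end{lemma}
\begin{proof}
Take $\cD=\cD(\delta)$, and let $X_1,\ldots,X_N$ be independent of $X'$. For
$I\subseteq\{1,\ldots,N\}$, write $X_I$ for the corresponding sublist, and let
$Z_I$ be the number of $i\notin I$ with $X_i\in D[X',X_I]$. Let $Z$ be the largest
$Z_I$ for which $|I|\le j$ and $X_I$ is a witness, with $Z=0$ if there is none.
Given $X'$ and $X_I$, the variable $Z_I$ is binomial with mean at most $N\delta$.
By Lemma~\ref{lem:witness},
\[
 \E e^{\beta Z}\le1+e^{N\delta e^\beta}\sum_{k=0}^j\binom Nk\frac{2^{j+k}k!}{n^k}
 \le3(4N/n)^je^{N\delta e^\beta}.
\]
So \eqref{eq:mgf} gives $\E Z\lesssim\Psi(B\log(eN/n),N\delta)$.

Let $U=\max_{D\in\cD}\sum_{i\le N}\one_D(X_i)$. We claim that $U\le4(j+Z)$ on
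$\mathcal E$. Fix both samples, suppose that $U\ge4j$, and consider the $U$ indices
captured by a maximizing set. Draw $j$ of these indices with replacement, and let
$J$ be the set of distinct indices drawn. The fraction $1-|J|/j$ of repetitions has
mean at most $j/(2U)\le1/8$. The discrepancy of the draws, relative to the
empirical distribution of the $U$ points, has mean at most $1/64$. Fix an outcome
in which these two quantities sum to at most $1/4$.

Some member of $\cD$ contains all of $X_J$. So $D'=D[X',X_J]$ contains at least
$|J|$ entries of $(X',X_J)$, and on $\mathcal E$ at least $|J|-j/16$ of them come
from $X_J$. Consequently $D'$ captures a fraction at least $1-1/16-1/4>1/2$ of the
$U$ indices. Now let $I=\{i\in J:X_i\in D'\}$. By the deletion property
$D[X',X_I]=D'$, so $X_I$ is a witness. Thus $U/2\le|I|+Z_I\le j+Z$, proving the
claim.

Since $U$ is independent of $\mathcal E$, we conclude that
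$\frac34b(N,\delta)\le4(j+\E Z)$.
\end{proof}

Chaining now gives the two constraints.

\begin{theorem}
\label{thm:sets}
Let $N\ge n$ and $A=r(n)+h$. Then
\[
 w\sqrt n\lesssim A,\qquad r(N)\lesssim A+\Psi\big(A\log(eN/n),\,w\sqrt N\big).
\]
\end{theorem}
\begin{proof}
For the first inequality, let $\kappa\ge1$ be a constant to be chosen. Put
$\delta_k=2^{-k}\kappa A/n$, and let $\cN_k$ be a maximal $\delta_k$-packing. Write
$p=|\cN_0|$ and $G_0=w_{\cN_0}\sqrt n$. By (F3),
$\log p\lesssim G_0^2/(\kappa A)$. Apply Lemma~\ref{lem:finite} at sample size
$\ell n$, where $\ell=1+\lfloor(\log p)/A\rfloor$. Since $r(\ell n)\le\ell A$,
\[
 G_0\lesssim\sqrt\ell\,A+\frac{\log p}{\sqrt\ell}
 \lesssim A+\sqrt{A\log p}\lesssim A+\frac{G_0}{\sqrt\kappa}.
\]
The implied constants do not depend on $\kappa$. Fixing a large universal $\kappa$
gives $G_0\lesssim A$ and $\log p\lesssim A$.

Cover $\cN_{k+1}$ by the balls of radius $\delta_k$ around members of $\cN_k$.
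Lemma~\ref{lem:packing} gives $\log|\cN_{k+1}|\le\log|\cN_k|+CA(k+1)$, with $C$
universal. Hence $\log|\cN_k|\lesssim A(k+1)^2$. Link each member of $\cN_{k+1}$ to
a member of $\cN_k$ within $\delta_k$. For large $k$, every member of $\cS$ is at
distance zero from $\cN_k$, so (F3) yields
\[
 w\sqrt n\le G_0+\sum_{k\ge0}\sqrt{2n\delta_k\log|\cN_{k+1}|}
 \lesssim A+A\sum_{k\ge0}2^{-k/2}(k+2)\lesssim A.
\]

For the second inequality we may assume $w>0$, since otherwise all members of
$\cS$ agree almost surely and $r(N)=0$. Put $G=w\sqrt N$ and
$\Lambda=A\log(eN/n)$. This time let $\delta_k=2^{-k}G/N$, and again let $\cN_k$ be
a maximal $\delta_k$-packing. By (F3),
$\log|\cN_k|\lesssim w^2/\delta_k=2^kG$. Let $q\ge0$ be the least integer with
$2^qG\ge\Lambda$. Link every member of $\cS$ to $\cN_q$, and then successively to
$\cN_{q-1},\ldots,\cN_0$. Along a link, the signed sum changes by at most the number
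of sample points in the symmetric difference.

By Lemma~\ref{lem:finite}, $r_{\cN_0}(N)\lesssim G$. By \eqref{eq:mgf}, the links
from $\cN_k$ to $\cN_{k-1}$ contribute at most a constant times
\[
 \Psi(2^kG,2^{-k}G)\lesssim\frac{2^kG}{k+1}.
\]
The links from $\cS$ to $\cN_q$ contribute at most $b(N,\delta_q)$. The first
inequality gives $n\delta_q=nw^2/(2^qG)\le nw^2/A\lesssim A$, so by
Lemma~\ref{lem:growth},
\[
 b(N,\delta_q)\lesssim A+\Psi(\Lambda,2^{-q}G)\lesssim A+\frac{2^qG}{q+1}.
\]
Summing, $r(N)\lesssim A+2^qG/(q+1)$. If $q=0$, the last term is $G$. If $q\ge1$,
then $2^qG<2\Lambda$ and $q+1\gtrsim\log(e+\Lambda/G)$. In both cases the last term
is $\lesssim\Psi(\Lambda,G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
First let $\mu$ have finite support. For a pair of labeled points $(z,z')$, let
$u_f(z,z')$ be the loss of $f$ at $z$ minus its loss at $z'$. Take $P=\mu\times\mu$,
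and let $\cS$ consist of the sets $\{u_f=1\}$. On $5h$ pairs this family has at
most $(10e)^h<2^{5h}$ traces, so its VC dimension is less than $5h$.

Exchanging $z$ and $z'$ changes the sign of every $u_f$. Therefore
$a(n)=\E\max_f\sum_{i\le n}\sigma_iu_f(X_i)$. Since $\one\{u_f=1\}=(u_f)_+$, (F2)
gives $r(n)\le a(n)$. Writing $u_f=(u_f)_+-(-u_f)_+$ and using the same exchange
gives $a(n)\le2r(n)$.

Clearly $a(1)\le1$. The monotonicity of $a(n)$ and $a(n)/n$ follows exactly as in
Lemma~\ref{lem:basic}, and that lemma also gives
$a(n)\ge\frac14\min\{1,na(1)\}$. Theorem~\ref{thm:sets}, with $5h$ in place of $h$,
gives \eqref{eq:B} and \eqref{eq:C}, by the monotonicity and homogeneity of $\Psi$.

For general $\mu$, let $\mu_t$ be the empirical distribution of the first $t$ terms
of an i.i.d.\ sequence from $\mu$. Let $a_t$ and $w_t$ be the associated sequence
and number. Each $a_t(n)$ is a $V$-statistic with a bounded measurable kernel. So,
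almost surely, $a_t(n)\to a(n)$ for all $n$. By \eqref{eq:B} at $n=1$ we have
$w_t\le K_0(1+h)$. Pass to a subsequence along which $w_t$ converges, and take
limits in \eqref{eq:A}--\eqref{eq:C}.
\end{proof}

For the converse we use two families. The first follows the prescribed sequence up
to height $h$. The second is built from atoms, each made as heavy as a simple tail
bound allows. Conditions \eqref{eq:B} and \eqref{eq:C} will show that they are then
heavy enough.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
In this proof implied constants may depend on $K$.

\emph{The class.} Put $\alpha(n)=a(n)/h$. If $a(n)<h$ for all $n$, set $p_i=0$ for
all $i\ge1$. Otherwise let $n_0$ be the first $n$ with $a(n)\ge h$. By \eqref{eq:A},
$n_0\ge h$ and $1\le\alpha(n_0)\le2$. With $L_i=\log(i+1)$, set
\begin{equation}
\label{eq:masses}
 p_i=\min\Big\{\frac{1}{n_0(i+1)^2},\
 \inf_{n\ge n_0}\frac{\alpha(n)}{n\,(e^{L_i/\alpha(n)}-1)}\Big\}.
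\end{equation}
The feature space is the disjoint union of $[0,1]$, $h$ countably infinite rows of
atoms, and one extra point. The interval carries half of Lebesgue measure, and the
$i$th atom of each row has mass $p_i/2$. Since $h\sum_ip_i\le1$, the total is at
most one; the extra point takes the remainder. Labels are fair coins.

Let $\F_1$ consist of the sets $S$ for which, for some $k\ge1$,
\[
 S\subseteq[0,a(k)/k],\qquad |S|\le\min\{h,\lceil a(k)\rceil\}.
\]
Let $\F_2$ consist of the sets of atoms having at most one atom in each row. Let
$\F$ be the class of indicators of members of $\F_1\cup\F_2$. No set has more than
$h$ points, and $\F_2$ shatters $h$ points, so the VC dimension is $h$.

By the monotonicity in Lemma~\ref{lem:basic}, whose proof applies to $\F$,
replacing $2n$ by $t$ in the sum \eqref{eq:fair} multiplies its expected supremum by
a factor between $\min\{1,t/(2n)\}$ and $\max\{1,t/(2n)\}$. Also,
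\begin{equation}
\label{eq:poi}
 \E\min\{k,\mathrm{Poisson}(\lambda)\}\asymp\min\{k,\lambda\}
 \qquad\text{for integers }k\ge0 .
\end{equation}
We may therefore use a Poisson number of points with mean $2n$. Let $V_1,V_2\ge0$ be
the suprema of the signed sums over the two families. It suffices to prove
$\E V_1+\E V_2\asymp a(n)$.

\emph{The first family.} The points of $[0,1]$ with a positive sign form a Poisson
process of rate $n/2$. Let $\Pi(t)$ count those in $[0,t]$. Almost surely
\[
 V_1=\max_k\min\{h,\lceil a(k)\rceil,\Pi(a(k)/k)\}.
\]
Separating $k\le n$ from $k>n$ and using \eqref{eq:A}, we get
\[
 \E V_1\le\min\{\lceil a(n)\rceil,na(1)\}+a(n)\lesssim a(n).
\]
Taking $k=n$ and using \eqref{eq:poi} gives $\E V_1\gtrsim\min\{h,a(n)\}$. This
completes the proof if $a$ never reaches $h$, so assume that $n_0$ exists.

\emph{The second family: upper bound.} Let $T_i$ be the sum of the signs at the
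$i$th atom of a fixed row, and let $T^*=\max\{0,\sup_iT_i\}$. Then
$\E V_2=h\,\E T^*$. The $T_i$ are independent, and
$\log\E e^{\beta T_i}=np_i(\cosh\beta-1)$. For $n<n_0$, \eqref{eq:A} gives
$\E T^*\le n\sum_ip_i\le n/n_0\le\alpha(n)$. For $n\ge n_0$, take
$\beta=L_i/\alpha(n)$. Then \eqref{eq:masses} gives
\[
 \log\E e^{\beta T_i}\le\alpha(n)\frac{\cosh\beta-1}{e^\beta-1}
 =\frac{\alpha(n)(1-e^{-\beta})}{2}\le\frac{L_i}{2}.
\]
Thus $\P(T_i\ge t\alpha(n))\le(i+1)^{1/2-t}$. Summing over $i$ and integrating over
$t\ge3$ shows that $\E T^*\lesssim\alpha(n)$.

\emph{The second family: lower bound.} Fix a sample size $N\ge n_0$, and write
$\alpha=\alpha(N)$ and $g=w\sqrt N/h$. Since $\E V_1\gtrsim h$, it remains to prove
\begin{equation}
\label{eq:goal}
 1+\E T^*\gtrsim\alpha.
\end{equation}
For $n\ge n_0$, conditions \eqref{eq:B} and \eqref{eq:C} imply
\begin{align}
 g\sqrt{n/N}&\le2K\alpha(n),\label{eq:B2}\\
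 \alpha&\le2K\big\{\alpha(n)+\Psi(\alpha(n)\log(eN/n),g)\big\}
 \qquad\text{if }n\le N.\label{eq:C2}
\end{align}
We have $e^{L_1/\alpha(n)}-1\le2/\alpha(n)$ and $\alpha(n_0)\le2$. So
\eqref{eq:masses} and \eqref{eq:B2} give $\lambda_1:=Np_1\gtrsim g^2$. The symmetric
variable $T_1$ has second moment $\lambda_1$ and fourth moment
$3\lambda_1^2+\lambda_1$. H\"older's inequality gives
$1+\E(T_1)_+\gtrsim\sqrt{\lambda_1}\gtrsim g$. Hence \eqref{eq:goal} holds unless
\[
 \alpha\ge K_1(1+g),
\]
which we now assume; $K_1$ is a large constant, depending only on $K$, to be fixed
below. Then $g>0$, by \eqref{eq:C2} at $n_0$. Put
$x=\log(\alpha/g)\ge\log K_1\ge1$.

We claim that, with $C$ depending on $K$ but not on $K_1$,
\begin{equation}
\label{eq:slow}
 \alpha x\le C\alpha(n)\{x+\log(N/n)\}\quad(n_0\le n\le N),
 \qquad \alpha x\le C\log(N/n_0).
\end{equation}
Let $\Lambda=\alpha(n)\log(eN/n)$. For $K_1\ge4K$, \eqref{eq:C2} shows that either
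$\alpha\le8K\alpha(n)$ or $\alpha\le8K\Lambda/\log(e+\Lambda/g)$. In the latter case
$\Lambda\ge\alpha/(8K)$, so $\log(e+\Lambda/g)\gtrsim x$ and
$\alpha x\lesssim\Lambda$. Either case gives the first part of \eqref{eq:slow}. At
$n=n_0$ the former case is impossible if $K_1>16K$. So
$\alpha x\lesssim1+\log(N/n_0)$, and the term $1$ can be absorbed because
$\alpha x\ge K_1$. This proves the claim.

Choose $\varepsilon\in(0,1)$ small in terms of $K$, and then $K_1$ large in terms of
$K$ and $\varepsilon$. Put
\[
 L=\varepsilon\alpha x,\qquad p=\alpha e^{-4x}/N.
\]
We show that $p_i\ge p$ whenever $L_i\le L$. By \eqref{eq:slow},
$\log\alpha+2L\le3\varepsilon\alpha x\le\log(N/n_0)$, so $p\le e^{-2L}/n_0$. This
handles the first term of \eqref{eq:masses}. For the second we need
\begin{equation}
\label{eq:feasible}
 np\,(e^{L/\alpha(n)}-1)\le\alpha(n)\qquad\text{for all }n\ge n_0.
\end{equation}
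Write $u=\log(n/N)$, so that $np=\alpha e^{u-4x}$. There are three cases.
\begin{itemize}
\item If $u\le0$, then \eqref{eq:slow} gives $L/\alpha(n)\le(x+|u|)/2$ and
$\alpha/\alpha(n)\le C(1+|u|)\le2Ce^{|u|/2}$. The left side of \eqref{eq:feasible}
is therefore at most $2Ce^{-3x}\alpha(n)\le\alpha(n)$.
\item If $0<u\le3x$, then $\alpha(n)\ge\alpha$ and $L/\alpha(n)\le x$. The left side
is at most $\alpha e^{u-3x}\le\alpha(n)$.
\item If $u>3x$, then \eqref{eq:B2} gives $\alpha(n)\ge\alpha e^{u/2-x}/(2K)$. Hence
$L/\alpha(n)\le2K\varepsilon xe^{-x/2}\le1$. The left side is at most
$2npL/\alpha(n)\le8K^2\varepsilon xe^{-2x}\alpha(n)\le\alpha(n)$.
\end{itemize}
Thus at least $e^L-2$ atoms of the row receive Poisson numbers of points with means
at least $\lambda=\alpha e^{-4x}$. By Jensen's inequality, lowering these means to
exactly $\lambda$ does not increase $\E T^*$. Let
$k=\lfloor\varepsilon\alpha/8\rfloor$. For large $K_1$ we have
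$k\ge\varepsilon\alpha/16$, $\lambda\le L/4$ and $L\ge4$. Each of these atoms,
independently, receives exactly $k$ points, all with positive sign, with probability
\[
 e^{-\lambda}\frac{(\lambda/2)^k}{k!}\ge
 e^{-\lambda}\Big(\frac{\lambda}{2k}\Big)^k\ge e^{-\lambda-4xk}\ge e^{-3L/4}.
\]
Since $(e^L-2)e^{-3L/4}\ge1$, some atom does so with probability at least $1/2$.
Therefore $\E T^*\ge k/2\gtrsim\alpha$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Since $\Psi(\Lambda,G)\le\Lambda+G$ and $\log(et)\le2\sqrt t$,
Theorem~\ref{thm:main}(a) gives
\begin{equation}
\label{eq:forward}
 a(N)\lesssim(a(n)+h)\sqrt{N/n}.
\end{equation}
We deduce that $a(N)^2/N\lesssim a(n)(a(n)+h)/n=d(n)$. This is immediate if
$a(n)\ge h$, and follows from \eqref{eq:A} if $a(n)=0$. Otherwise put
$n'=\lceil nh/a(n)\rceil$, so that $a(n')\le2h$. For $N\ge n'$, apply
\eqref{eq:forward} at $n'$ to get $a(N)^2/N\lesssim h^2/n'\le ha(n)/n$. For
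$n\le N<n'$, we have $a(N)\le Na(n)/n\le h$, and the same bound follows. As
$\xi(N)\le\xi(n)$, this proves $d(N)\lesssim d(n)$.

For the converse fix $n$, write $d=d(n)$, and put
\[
 \widetilde a(k)=\max\big\{a(k),\ c\min\{kd/h,\sqrt{kd}\}\big\}.
\]
For $k\le n$ we have $kd\lesssim kd(k)=a(k)(a(k)+h)$. So a small universal $c\le1$
makes $\widetilde a(k)=a(k)$ for all $k\le n$. The sequence $\widetilde a$ satisfies
\eqref{eq:A}, since both terms of the maximum have the required monotonicity and
$\widetilde a(1)=a(1)$. Take $\widetilde w=\max\{w,\sqrt d\}$. Then \eqref{eq:B}
holds because $\sqrt{kd}\le h+\min\{kd/h,\sqrt{kd}\}$, and \eqref{eq:C} holds because
$\widetilde a(N)\le a(N)+\widetilde w\sqrt N$. All the constants are universal.
Finally, $\widetilde a(N)\ge c\sqrt{Nd}$ for large $N$. Apply
Theorem~\ref{thm:main}(b) to $\widetilde a$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

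Theorem~\ref{thm:main} shows what can be read from the shape of a simulated curve.
Every sequence that satisfies \eqref{eq:A} and is bounded by $h$ is admissible, with
$w=0$. So, for $h$ large, $\xi(n)$ can follow any power between $n^{-1}$ and $n^0$
over a long range while $n\xi(n)\le h$. Above that height only $n^{-1}$ and
$n^{-1/2}$ can persist. Indeed, suppose that $a(n)\asymp cn^\theta$ on
$[n_1,t^2n_1]$, with $t$ an integer and $a(n_1)\ge h$. If $\theta>1/2$, then
\eqref{eq:forward} bounds $t$. If $0<\theta<1/2$, apply \eqref{eq:B} at $t^2n_1$ and
\eqref{eq:C} from $n_1$ to $tn_1$. This gives
$1\lesssim t^{\theta-1/2}+t^{-\theta}\log(et)$, which again bounds $t$.

The maximal discrepancy is already known to bound the risk at the sample size where
it is measured~\cite{BBL}. Theorem~\ref{thm:bound} gives the cost of moving to larger
samples at the rate $N^{-1/2}$. The apparent dimension $n\xi(n)^2$ must be increased
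by $h\xi(n)$, and the converse shows that this correction cannot be of smaller order.
A prior bound on the VC dimension is therefore an essential input to the
extrapolation.

The randomness of the sample matters in \eqref{eq:B}. On $n$ fixed distinct points,
singletons have Rademacher maximum at most one but expected Gaussian maximum of order
$\sqrt{\log n}$. The analogous inequality conditional on the sample is thus false.
Lemma~\ref{lem:witness} is the step that exploits the random design.

We have not computed the universal constants, and numerical risk bounds would require
this. The simulation also assumes exact minimization of the training error. It remains
open to describe the curves up to factors tending to one as $h$ grows, and to find the
corresponding description for real-valued losses.

\end{document}
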